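\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\low}{\Phi_{\mathrm{low}}}

\title{A Reflection Proof of the Stationarity Bound\\ for Online Two-Point Direct Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-point direct search tries one random perturbation of the current decision and keeps whichever point has the lower observed loss. Robert and Bianchin bounded the expected gradient norms along this method when the loss is nonconvex, drifts over time, and is observed with error. We give a shorter proof of their theorem. The point that is kept is, up to errors, no worse than the candidate and no worse than the current decision. We use the first fact for a direction $v$, use the second for $-v$, and add. The result can be averaged at once, with no positive parts, half-space truncation, or one-sided moment lemma. Under the same assumptions, the argument lowers the error term from $2D_T+2B_T$ to $\frac32D_T+B_T$, where $D_T$ and $B_T$ are the cumulative drift and oracle error. We also recover the two iteration-complexity bounds and the form of the theorem used in feedback control.
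\end{abstract}

\section{Introduction}

\subsection{Motivation}
Consider losses $\Phi_0,\Phi_1,\ldots:\R^p\to\R$ of which only one approximate value $\tilde\Phi_t(u_t)$ can be observed at each time $t$. A method that compares two decisions must then compare inexact values of two different functions. The main theorem of Robert and Bianchin \cite[Theorem~3.1]{RB} shows that a random accept--reject search still visits nearly stationary points, to an accuracy set by the drift and the oracle error. Their complexity, regret, and control results all rest on this theorem, so it is useful to have as direct a proof of it as possible.

\subsection{Related works}
Accept--reject random search goes back at least to Matyas \cite{Mat}. For a fixed loss, Bergou, Gorbunov, and Richt\'arik \cite[Lemma~3.5]{BGR} gave a very short analysis of the three-point method, which evaluates both $u+\delta v$ and $u-\delta v$: apply smoothness to each and keep the better sign. We borrow this choice of sign. Their lemma does not apply as it stands to the two-point method, which sees only one of the signs. Additive bounds on the cost of inexact comparisons appear in \cite{BMRB} and \cite[Lemma~3.1]{CESJ}.

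For the two-point rule on a fixed loss, El Bakkali El Kadi et al.\ \cite[Lemma~3.1]{EBZS} bound the expected decrease with a curvature term twice as large as the one required here. The time-varying, inexact case is due to \cite{RB}, whose proof is the only one we know. The sequel \cite{RB2} studies a different, one-point method with an exact oracle by means of an augmented potential; a term $\frac32D_T$ occurs there as well.

Pairing $v$ with $-v$ is the classical device of antithetic variates \cite{HM}. In evolution strategies it is built into the algorithm as mirrored sampling, and Auger, Brockhoff, and Hansen \cite{ABH} showed that on spherical functions the mirrored $(1+2)$ strategy has the same rate per evaluation as the $(1+1)$ strategy. In this note the algorithm is unchanged, and the mirrored step exists only in the proof.

\subsection{Statement of contributions}
The contribution is a self-contained proof of \cite[Theorem~3.1]{RB} in three displayed inequalities. It needs no additional hypothesis, and it gives smaller coefficients for both the drift and the oracle error. For completeness, we then deduce the complexity bounds \cite[Theorems~3.2 and~3.4]{RB} and treat oracle errors measured along the trajectory.

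\subsection{Comparison with related proofs}
Table~\ref{tab} compares the two arguments. Both are elementary, and both use the smoothness inequality and a telescoping sum. The proof in \cite{RB} reduces the step to an exact comparison on a frozen loss and then estimates the mean of a positive part. Symmetry enters only at the end, to evaluate a second moment over a half-space. We apply symmetry to the outcome of the actual, inexact step. The exact comparison, the positive part, and the half-space are then never introduced.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.17\textwidth}p{0.43\textwidth}p{0.29\textwidth}}
\toprule
Step & Proof in \cite{RB} (its numbering) & This note\\
\midrule
Errors & Accept and reject cases, then four bounds through minima, (3.3)--(3.6) & One line\\
Descent & Positive part of the decrease, truncated to a half-space, (3.7) & Sum of two instances of that line\\
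Averaging & One-sided Gaussian moments for a nonzero gradient, Lemma~A.2 & Ordinary moments, for any gradient\\
Final error term & $2D_T+2B_T$ & $\frac32D_T+B_T$\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}
\label{tab}
\end{table}

\subsection{Paper organization and notation}
Section~\ref{sec:problem} fixes the setting. The whole proof is in Section~\ref{sec:main}. The rest of Section~\ref{sec:analysis} and Section~\ref{sec:control} give consequences, and Section~\ref{sec:end} concludes.

We keep the notation of \cite{RB}, except that $L$ stands for $L_{\nabla\Phi}$. The horizon $T\ge2$ is always even, $[T]_2:=\{0,2,\ldots,T-2\}$, and $\|\cdot\|$ is the Euclidean norm.

\section{Problem formulation}\label{sec:problem}

\begin{assumption}[Smoothness and lower bound]\label{as}
There are $L>0$ and $\low\in\R$ such that every $\Phi_t$ has an $L$-Lipschitz gradient and satisfies $\Phi_t\ge\low$.
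\end{assumption}

The oracle at time $t$ is a continuous function $\tilde\Phi_t:\R^p\to\R$. The drift and the oracle error,
\[
d_t:=\sup_{u}|\Phi_{t+1}(u)-\Phi_t(u)|,
\qquad
b_t:=\sup_{u}|\tilde\Phi_t(u)-\Phi_t(u)|,
\]
are assumed finite, and their sums are $D_T:=\sum_{t=0}^{T-1}d_t$ and $B_T:=\sum_{t=0}^{T-1}b_t$. The task is to bound the gradient norms along the following method in terms of $D_T$ and $B_T$.

\begin{algo}[Online two-point direct search \cite{RB}]\label{alg}
Fix $u_0\in\R^p$ and probing ratios $\delta_t\ge0$. For $t=0,2,4,\ldots$, draw $v_t\sim\mathcal N(0,\frac1pI_p)$ independently of the past, and set
\[
u_{t+1}:=u_t+\delta_tv_t,
\qquad
u_{t+2}:=
\begin{cases}
u_{t+1} & \text{if }\tilde\Phi_{t+1}(u_{t+1})\le\tilde\Phi_t(u_t),\\
u_t & \text{otherwise.}
\end{cases}
\]
\end{algo}

We use two textbook facts. Integrating the gradient along a segment gives the smoothness inequality \cite[Lemma~1.2.3]{Nes}
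\begin{equation}\label{eq:smooth}
\Phi_t(u+h)\le\Phi_t(u)+\langle\nabla\Phi_t(u),h\rangle+\tfrac L2\|h\|^2 .
\end{equation}
A standard normal variable has mean square $1$ and mean absolute value $\sqrt{2/\pi}$. Hence, for $v\sim\mathcal N(0,\frac1pI_p)$ and every $g\in\R^p$,
\begin{equation}\label{eq:moments}
\E\|v\|^2=1,
\qquad
\E|\langle g,v\rangle|=\frac{2\|g\|}{\sqrt{2\pi p}} .
\end{equation}

\section{Analysis of online direct search by reflection}\label{sec:analysis}

\subsection{Stationarity guarantees}\label{sec:main}

\begin{theorem}[Stationarity under drift and oracle error]\label{thm}
Under Assumption~\ref{as}, Algorithm~\ref{alg} satisfies, for every even $T\ge2$,
\begin{equation}\label{eq:main}
\frac1{\sqrt{2\pi p}}\sum_{t\in[T]_2}\delta_t\,\E\|\nabla\Phi_t(u_t)\|
\le\Phi_0(u_0)-\low+\frac L4\sum_{t\in[T]_2}\delta_t^2+\frac32D_T+B_T .
\end{equation}
In particular, if $\sum_{t\in[T]_2}\delta_t>0$, then
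\begin{equation}\label{eq:min}
\min_{t\in[T]_2}\E\|\nabla\Phi_t(u_t)\|
\le\frac{\sqrt{2\pi p}}{\sum_{t\in[T]_2}\delta_t}
\Bigl[\Phi_0(u_0)-\low+\frac L4\sum_{t\in[T]_2}\delta_t^2+\frac32D_T+B_T\Bigr].
\end{equation}
\end{theorem}

\begin{proof}
Fix an even $t$, and put $g_t:=\nabla\Phi_t(u_t)$ and $e_t:=d_t+d_{t+1}+b_t+b_{t+1}$. The algorithm sets $u_{t+2}=u_s$, where $s\in\{t,t+1\}$ minimizes $\tilde\Phi_s(u_s)$. Removing the tildes changes the difference of the two compared values by at most $b_t+b_{t+1}$. So, for both $r=t$ and $r=t+1$,
\begin{equation}\label{eq:either}
\Phi_{t+2}(u_{t+2})\le\Phi_s(u_s)+d_t+d_{t+1}\le\Phi_r(u_r)+e_t .
\end{equation}

Hold $u_t$ fixed, and let $F(v)$ be the value of $\Phi_{t+2}(u_{t+2})$ when $v_t=v$. Use \eqref{eq:either} with $r=t+1$ for the direction $v$ and with $r=t$ for the direction $-v$. Adding, and then applying $\Phi_{t+1}\le\Phi_t+d_t$ and \eqref{eq:smooth}, we get for every $v\in\R^p$
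\begin{equation}\label{eq:pair}
\begin{aligned}
F(v)+F(-v)
&\le\Phi_{t+1}(u_t+\delta_tv)+\Phi_t(u_t)+2e_t\\
&\le2\Phi_t(u_t)+\delta_t\langle g_t,v\rangle+\tfrac L2\delta_t^2\|v\|^2+d_t+2e_t .
\end{aligned}
\end{equation}
In the resulting bound on $F(v)+F(-v)$, only $\langle g_t,v\rangle$ changes under $v\mapsto-v$. We may therefore replace it by $-|\langle g_t,v\rangle|$.

Now put $v=v_t$, take expectations, and halve. Since $v_t$ is symmetric and independent of $u_t$, both $F(v_t)$ and $F(-v_t)$ have mean $\E\Phi_{t+2}(u_{t+2})$, and \eqref{eq:moments} gives
\begin{equation}\label{eq:step}
\E\Phi_{t+2}(u_{t+2})
\le\E\Phi_t(u_t)-\frac{\delta_t}{\sqrt{2\pi p}}\,\E\|g_t\|+\frac L4\delta_t^2+\frac{d_t}2+e_t .
\end{equation}
(The losses at even times are bounded random variables, by $\Phi_t\ge\low$ and \eqref{eq:either} with $r=t$.) Sum over $t\in[T]_2$. The $e_t$ add up to $D_T+B_T$, the $d_t/2$ to at most $D_T/2$, and $\Phi_T(u_T)\ge\low$. This proves \eqref{eq:main}, and \eqref{eq:min} follows because a minimum is at most a weighted mean.
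\end{proof}

Since $\frac32D_T+B_T\le2D_T+2B_T$, Theorem~\ref{thm} contains both assertions of \cite[Theorem~3.1]{RB}.

\begin{remark}[Origin of the constants]
For a fixed loss and an exact oracle, \eqref{eq:pair} says that the two-point steps in the directions $v$ and $-v$ together gain what \cite[Lemma~3.5]{BGR} guarantees for one three-point step. This is why the coefficients $1/\sqrt{2\pi p}$ and $L/4$ are each half of the three-point coefficients.
\end{remark}

\begin{remark}[Other search directions]
Let $v_t$ have any symmetric law with $\E\|v_t\|^2\le1$ and $\E|\langle g,v_t\rangle|\ge\mu\|g\|$ for all $g$. The same proof gives \eqref{eq:main} with $\mu/2$ in place of $1/\sqrt{2\pi p}$.
\end{remark}

\subsection{Constant probing}
Write $\Delta:=\Phi_0(u_0)-\low$ and $V_T:=\frac32D_T+B_T$. The next two corollaries use the parameter choices of \cite[Theorems~3.2 and~3.4]{RB}. They imply those theorems, which impose the same conditions on $2D_T+2B_T$ in place of $V_T$.

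\begin{corollary}[Complexity with a constant probing ratio]
Let Assumption~\ref{as} hold, let $\varepsilon>0$, and take $\delta_t\equiv4\varepsilon/(3\sqrt{2\pi p}\,L)$. If $T\ge9\pi pL\varepsilon^{-2}\max\{\Delta,V_T\}$, then $\min_{t\in[T]_2}\E\|\nabla\Phi_t(u_t)\|\le\varepsilon$.
\end{corollary}

\begin{proof}
The right side of \eqref{eq:min} equals $\varepsilon/3+3\pi pL(\Delta+V_T)/(\varepsilon T)$, which is at most $\varepsilon$.
\end{proof}

\subsection{Diminishing probing}

\begin{corollary}[Complexity with a diminishing probing ratio]
Let Assumption~\ref{as} hold, let $\varepsilon>0$, take $\delta_t=1/\sqrt{t+1}$, and put $\alpha:=\varepsilon/\bigl((\sqrt2+1)\sqrt{2\pi p}\bigr)$. If
\[
\alpha\sqrt T\ge\max\bigl\{4\Delta+L,\ 2L\log(2L/\alpha),\ 2V_T\bigr\},
\]
then $\min_{t\in[T]_2}\E\|\nabla\Phi_t(u_t)\|\le\varepsilon$.
\end{corollary}

\begin{proof}
Let $x:=\sqrt T$. Each of the $T/2$ probing ratios is at least $1/x$, so their sum is at least $x/2\ge x/(\sqrt2+1)$. The sum of their squares is at most $1+\frac12\int_1^T dy/y=1+\log x$. The right side of \eqref{eq:min} is thus at most
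\[
\frac{\varepsilon}{\alpha x}\Bigl[\Delta+\frac L4+\frac L4\log x+V_T\Bigr].
\]
By hypothesis, $\Delta+L/4\le\alpha x/4$ and $V_T\le\alpha x/2$. Using $\log y\le y$, we also have
\[
L\log x=L\log\frac{2L}{\alpha}+L\log\frac{\alpha x}{2L}\le\frac{\alpha x}2+\frac{\alpha x}2 .
\]
So the bracket is at most $\alpha x$.
\end{proof}

\section{Application to control of dynamical systems}\label{sec:control}

In \cite[Section~4]{RB}, the observed value is computed from the output of a plant, so it depends on all earlier inputs. The theorem is applied there with the errors at the queried points in place of the suprema $b_t$. The reflection argument covers this form too.

\begin{proposition}[Errors measured along the trajectory]\label{prop}
Let Assumption~\ref{as} hold. Suppose that, for each even $t$, Algorithm~\ref{alg} compares readings $z_t,z_{t+1}$ in place of $\tilde\Phi_t(u_t),\tilde\Phi_{t+1}(u_{t+1})$, and that these are measurable functions of $v_0,v_2,\ldots,v_t$. Put $\beta_k:=|z_k-\Phi_k(u_k)|$. Then \eqref{eq:main} and \eqref{eq:min} hold with $B_T$ replaced by $\sum_{k=0}^{T-1}\E\beta_k$.
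\end{proposition}

\begin{proof}
We may assume that this sum is finite. Inequality \eqref{eq:either} holds with $\beta_t,\beta_{t+1}$ in place of $b_t,b_{t+1}$, and its case $r=t$ shows that the losses at even times up to $T$ are integrable. Hold $v_0,\ldots,v_{t-2}$ fixed, and let $F(v)$ be the value of $\Phi_{t+2}(u_{t+2})-\beta_t-\beta_{t+1}$ when $v_t=v$. Then \eqref{eq:pair} holds with $e_t=d_t+d_{t+1}$. Choosing the sign and averaging as before gives \eqref{eq:step} with $e_t=d_t+d_{t+1}+\E\beta_t+\E\beta_{t+1}$, and we sum over $t\in[T]_2$.
\end{proof}

The plant of \cite{RB} has the form $x_{t+1}=f(x_t,u_t,w_t)$, with a given initial state and a deterministic disturbance $w_t$. Its readings are $z_t=\Psi(u_t,h(x_{t+1},w_t))$, for an output map $h$ and a cost $\Psi$. They are determined by the directions drawn so far, so Proposition~\ref{prop} applies, and $\sum_{k<T}\E\beta_k$ is the quantity denoted $B_T^{\mathrm{fo}}$ in \cite[Section~4.3]{RB}.

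\section{Conclusions}\label{sec:end}
The stationarity bound for online two-point direct search follows from comparing the next iterate with the candidate in one direction and with the current decision in the opposite direction. Besides this pairing, the proof uses only the smoothness inequality and two ordinary Gaussian moments. We do not claim that the improved coefficients of $D_T$ and $B_T$ are optimal.

\begin{thebibliography}{99}

\bibitem{ABH}
A.~Auger, D.~Brockhoff, and N.~Hansen,
\emph{Analyzing the impact of mirrored sampling and sequential selection in elitist evolution strategies},
in Foundations of Genetic Algorithms (FOGA), ACM, 2011.

\bibitem{BGR}
E.~H. Bergou, E.~Gorbunov, and P.~Richt\'arik,
\emph{Stochastic three points method for unconstrained smooth minimization},
SIAM J. Optim., 30 (2020), pp.~2726--2749. Numbering as in arXiv:1902.03591.

\bibitem{BMRB}
S.~Boucherouite, G.~Malinovsky, P.~Richt\'arik, and E.~H. Bergou,
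\emph{Minibatch stochastic three points method for unconstrained smooth minimization},
Proc. AAAI Conf. Artif. Intell., 38 (2024), pp.~20344--20352.

\bibitem{CESJ}
E.~M. Chayti, T.~El Bakkali El Kadi, O.~Saadi, and M.~Jaggi,
\emph{Stochastic optimization with random search},
arXiv:2510.15610, 2025.

\bibitem{EBZS}
T.~El Bakkali El Kadi, R.~Bouftini, Q.~Zhang, and O.~Saadi,
\emph{Noisy pairwise-comparison random search for smooth nonconvex optimization},
arXiv:2601.21166, 2026.

\bibitem{HM}
J.~M. Hammersley and K.~W. Morton,
\emph{A new Monte Carlo technique: antithetic variates},
Proc. Cambridge Philos. Soc., 52 (1956), pp.~449--475.

\bibitem{Mat}
J.~Matyas,
\emph{Random optimization},
Autom. Remote Control, 26 (1965), pp.~246--253.

\bibitem{Nes}
Y.~Nesterov,
\emph{Lectures on Convex Optimization}, 2nd ed., Springer, 2018.

\bibitem{RB}
G.~Robert and G.~Bianchin,
\emph{Direct search methods for online nonconvex optimization under inexact bandit feedback},
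arXiv:2608.08979, 2026.

\bibitem{RB2}
G.~Robert and G.~Bianchin,
\emph{A one-point direct-search method for online nonconvex optimization with zeroth-order feedback},
arXiv:2612.32196, 2026.

\end{thebibliography}

\end{document}
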